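# ROUNDING ERROR IN THE NONLATTICE BOOTSTRAP: A CAUCHY LAW AND A SERIES TEST

Claude

*Autonomous unpublished manuscript*

Consider a sample of size $n$ from a population with finite variance whose characteristic function decays at least as fast as a negative power. We describe the rounding error in the bootstrap distribution of the mean, that is, the part which smooth expansions cannot reproduce. At a randomly chosen argument it has exact order $n^{1/2}\rho^n$, where $\rho=0.4023\ldots$ does not depend on the population, and it is asymptotically Cauchy. Among approximations with a subexponential bound on the third derivative, the least $L^2$ error, suitably normalized, converges in distribution to the reciprocal of the modulus of a normal variable. For nondecreasing $a_n$, such an approximation can have uniform error $O(a_nn^{1/2}\rho^n)$ almost surely if and only if $\sum 1/a_n<\infty$.

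## 1. Introduction

The bootstrap distribution of a mean is discrete, while the expansions used to describe it are smooth. For a lattice population the discrepancy is a saw-tooth function of order $n^{-1/2}$ [Esseen (1945), Singh (1981)]. Hall (1988, Theorem 2.2) gives an almost sure, uniform expansion which contains this rounding-error term in the lattice case and sets it to zero otherwise. We identify the omitted term for a large class of nonlattice populations. This shows how far the remainder in that theorem could be reduced by any smooth corrections.

Let $X,X_1,X_2,\ldots$ be independent and identically distributed with characteristic function $\alpha$. We assume throughout that

$$E(X)=0,\qquad E(X^2)=1,\qquad |\alpha(t)|=O(|t|^{-\gamma})\ \text{ for some }\gamma>0. \tag{1.1}$$

The last condition holds, for instance, for every density of bounded variation. Let $\bar X$ and $\hat\sigma^2$ be the mean and variance of the empirical distribution of $\mathscr X=\{X_1,\ldots,X_n\}$, and let $\bar X^*$ be the mean of a resample of size $n$. Put

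$$b\equiv n^{1/2}\hat\sigma,\qquad F_n^*(x)\equiv P\{n(\bar X^*-\bar X)\le bx\mid\mathscr X\}.$$

We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $I_m$ for the modified Bessel functions. Let $s=1.6082\ldots$ be the positive root of $sI_1(s)=I_0(s)$, and define

$$\rho\equiv\frac{I_0(s)}{es}=0.4023\ldots,\qquad v\equiv(s^2-1)^{1/2},\qquad \kappa_n\equiv n^{1/2}\rho^n .$$

Hall's remainder is $o(\hat\delta_n+n^{-1/2})$, where $\hat\delta_n=n^{-3/2}|\sum X_j^3|+n^{-2}\sum X_j^4$. With Cramér's condition and enough moments, longer expansions reduce it to any negative power of $n$ [Hall (1992), Chapter 5]. The familiar obstacle to further progress is the largest atom of $F_n^*$, which has mass $n!/n^n\sim(2\pi n)^{1/2}e^{-n}$ [Hall (1992), Appendix I]. Since $\rho>e^{-1}$, the true obstacle is exponentially larger.

Its precise size depends on the mode of convergence. In distribution it is $\kappa_n$, both at a random argument and in the $L^2$ metric, and we obtain explicit limit laws. In Hall's setting of almost sure uniform convergence the answer is a series test. For example, among smooth approximations in the sense of Section 3, a remainder $o\{n^{3/2}(\log n)^{1+\varepsilon}\rho^n\}$ is attainable for each $\varepsilon>0$, but $O\{n^{3/2}(\log n)\rho^n\}$ is not.

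The closest earlier limit theorem known to us is that of Dolgopyat and Fernando (2023). They find the limit law of the Edgeworth error for a distribution with a *fixed* number of randomly chosen atoms, by isolating the frequencies at which its characteristic function nearly returns to the unit circle. Decrouez and Hall (2013) study rounding terms for sums of finitely many lattice means. Kesten (1960) found a Cauchy law for the discrepancy of a random rotation. The idea of deriving such laws from a Poisson process of exceptional frequencies appears in Dolgopyat and Fayad (2020), and we follow that plan.

In our problem the number of atoms equals the number of summands, and the exceptional frequencies arise from large deviations. They lie near $e^{0.435n}$, beyond the range in which the empirical characteristic function is uniformly consistent [Csörgő and Totik (1983)], and its modulus there is close to $1/s$. We study them by exponential tilting and Lindeberg's replacement method. Section 2 describes the rounding error, Section 3 gives the consequences for smooth approximation, and Section 4 contains the proofs.

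## 2. Leading term for the rounding error

Put $\hat\alpha(t)\equiv n^{-1}\sum_{j\le n}e^{itX_j}$ and $\Lambda=\Lambda_n\equiv\exp(n^{1/2})$. We split the inversion formula for $F_n^*$ at $\Lambda$, and define

$$G_n(x)\equiv\frac12-\frac1\pi\int_0^{\Lambda}\operatorname{Im}\{e^{-it(n\bar X+bx)}\hat\alpha(t)^n\}\frac{dt}t,\qquad R_n\equiv F_n^*-G_n .$$

We call $R_n$ the rounding error. The function $G_n$ is smooth, and we shall see that it is asymptotically a best smooth approximation in $L^2$. Norms $\|\cdot\|_p$ refer to Lebesgue measure on the line.

**THEOREM 2.1.** *Assume (1.1).*

(i) *Let $U$ have a density and be independent of the data. Then*

$$\big(U,\ R_n(U)/\kappa_n\big)\to\big(U,\ 2v^{-2}\phi(U/v)\,\mathcal C\big)$$

*in distribution, where $\mathcal C$ is standard Cauchy and independent of $U$.*

(ii) *If $Z$ is standard normal, then in distribution*

$$\|R_n\|_2/\kappa_n\to\frac{\pi^{1/4}}{2^{1/2}v\,|Z|}.$$

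The proof also shows what replaces the saw-tooth. Up to an error which can be made arbitrarily small in $L^2$, in probability, $R_n/\kappa_n$ is a constant multiple of a finite sum of waves

$$A_k\,e^{-(x-\xi_k)^2/2}\sin(t_kbx-\psi_k).$$

The frequencies $t_k$ are exponentially large. The pairs $(A_k,\xi_k)$ converge to a Poisson process on $(0,\infty)\times\mathbb R$ with intensity

$$\nu\equiv a^{-2}\,da\otimes N(0,v^2-1). \tag{2.1}$$

Precise statements are given in Lemma 4.7 and (4.14).

## 3. Accuracy of smooth approximations

Fix constants $M_n\to\infty$ with $\log M_n=o(n)$. For $p=2$ and $p=\infty$ define

$$D_{n,p}\equiv\inf\{\|F_n^*-G\|_p:\ G\in C^3(\mathbb R),\ \|G'''\|_p\le M_n\}.$$

The function $G$ may depend on the sample and on the population in any way.

**THEOREM 3.1.** *Assume (1.1), and let $\{a_n\}$ be positive and nondecreasing. With probability 1,*

$$\limsup_{n\to\infty}\frac{D_{n,\infty}}{a_n\kappa_n}=\begin{cases}0&\text{if }\sum 1/a_n<\infty,\\ \infty&\text{if }\sum 1/a_n=\infty.\end{cases}$$

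*The same is true of $\|R_n\|_\infty$ in place of $D_{n,\infty}$.*

**THEOREM 3.2.** *Assume (1.1). Then $D_{n,2}/\kappa_n$ has the limit law in Theorem 2.1(ii). Moreover $D_{n,\infty}/\kappa_n\to\infty$ in probability, and $D_{n,\infty}=O_p(n\kappa_n)$.*

Thus the integral and supremum metrics give different orders, although they agree for Hall's leading term. We do not determine the exact order of $D_{n,\infty}$ in probability, nor the limit law of $R_n(x)$ at a fixed $x$.

**EXAMPLE 3.1.** Hall's approximation $\Phi+\hat L_n$ has a third derivative which is almost surely bounded by a power of $n$. So does an empirical Edgeworth expansion of any fixed length. The lower bounds for the supremum metric therefore apply to them.

They also apply to much longer expansions. Let $P_n$ be the conditional law of $(X_1^*-\bar X)/b$, where $X_1^*$ is a single resampled value, and let $Q_n=N(0,1/n)$. Bergström's (1951) expansion is the distribution function of

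$$\sum_{j\le k}\binom nj(P_n-Q_n)^{*j}*Q_n^{*(n-j)}.$$

If $k=o(n)$, its third derivative is at most a constant multiple of $\sum_{j\le k}2^j\binom nj=e^{o(n)}$.

**EXAMPLE 3.2.** Take $a_n=n\log(n+1)$. Then $D_{n,\infty}/(a_n\kappa_n)$ tends to zero in probability, but its upper limit is almost surely infinite. Hall (1988, Example 3.4) found a comparable gap between weak and strong rates for a population with infinite third moment. The present gap occurs even for normal data.

**EXAMPLE 3.3.** Standardized Pareto laws of index greater than 2 satisfy (1.1), so an infinite third moment changes none of our constants. However, the decay in (1.1) cannot be replaced by Cramér's condition. A mixture of a normal law and an atom of mass $\beta\in(\rho,1)$ satisfies that condition, and yet $F_n^*$ then has a jump of at least $\{\beta+o(1)\}^n$.

## 4. Proofs

We write $c,C$ for positive constants which may change from line to line, and we take $n$ sufficiently large. We prove Theorem 3.1 first, since it needs only pairs of frequencies.

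Let $\theta_j,\theta_{ij}$ be independent uniform angles, independent of the data. Put $r\equiv1/s=0.6217\ldots$, $\mathscr T=\mathscr T_n\equiv[\Lambda,e^{2n}]$, and

$$\mu_n\equiv E\Big|n^{-1}\sum_{j\le n}e^{i\theta_j}\Big|^n,\qquad q(t)\equiv\frac{e^{-itn\bar X}\hat\alpha(t)^n}{t\mu_n},\qquad Y\equiv|q|,$$

$$W(t)=W_n(t)\equiv\frac{e^{ns|\hat\alpha(t)|}}{I_0(s)^n},\qquad f_u(\theta)\equiv\frac{e^{s\cos(\theta-u)}}{I_0(s)}=\sum_m r_me^{im(\theta-u)} .$$

Here $r_m=I_m(s)/I_0(s)$ decreases in $|m|$, with $r_1=r$ and $r_2=1-2r^2$. In the $L^2$ sense,

$$R_n(x)/\mu_n=-\pi^{-1}\operatorname{Im}\int_\Lambda^\infty e^{-itbx}q(t)\,dt. \tag{4.1}$$

By Plancherel's theorem, the contribution to (4.1) from a set $B$ of frequencies has squared $L^2$ norm $(\pi b)^{-1}\int_BY^2$. We shall also use

$$|\hat\alpha|^n=\rho^nW\,\big(s|\hat\alpha|e^{1-s|\hat\alpha|}\big)^n\le\rho^nW. \tag{4.2}$$

Since $I_0(x)\sim e^x(2\pi x)^{-1/2}$ as $x\to\infty$,

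$$W(t)^p\le Cn^{1/2}\int_0^{2\pi}\prod_{j\le n}f_u(tX_j)^p\,du,\qquad p=\tfrac12,\,1. \tag{4.3}$$

**LEMMA 4.1.** *We have $\mu_n\sim(2\pi)^{1/2}v^{-1}\kappa_n$. For fixed $k$ and $1\le l\le k$, put*

$$z_l=n^{-1}\sum_je^{i\theta_{lj}},\qquad y_l=|z_l|^n/\mu_n,\qquad \zeta_l=n^{-1/2}\sum_jX_j(e^{i\theta_{lj}}/z_l-1).$$

*Under the probability $P^\dagger$ with density $y_1\cdots y_k$, each $|z_l|\to r$ in probability. The $2k$ variables $\operatorname{Re}\zeta_l$, $\operatorname{Im}\zeta_l$ are asymptotically independent and centred normal, with variances $v^2-1$ and $1$ respectively.*

**PROOF.** The average of $\prod_jf_u(\theta_{lj})$ over $u$ is $I_0(ns|z_l|)/I_0(s)^n$. Hence $|z_l|^n$ equals this average multiplied by $\rho^nw_n(|z_l|)$, where $w_n(x)=(esx)^n/I_0(nsx)$. The function $n^{-1/2}w_n$ is uniformly bounded on $[0,1]$, and locally uniformly in $x$,

$$n^{-1/2}w_n(r+n^{-1/2}x)\to(2\pi)^{1/2}e^{-s^2x^2/2}.$$

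Both $|z_l|$ and $\zeta_l$ are invariant under a common rotation of the $\theta_{lj}$. So we may give the angles the density $f_0$ relative to the uniform law, and then weight by $\prod_lw_n(|z_l|)$.

Under that density, $Ee^{i\theta}=r$, $\operatorname{var}(\cos\theta)=1-2r^2$ and $E\sin^2\theta=r^2$. Up to terms $o_p(1)$, the variables $n^{1/2}(|z_l|-r)$, $\operatorname{Re}\zeta_l$ and $\operatorname{Im}\zeta_l$ are the normalized sums of

$$\cos\theta_{lj}-r,\qquad X_j(\cos\theta_{lj}-r)/r,\qquad X_j\sin\theta_{lj}/r .$$

These $3k$ summands are centred and uncorrelated, with variances $1-2r^2$, $s^2-2$ and $1$. The central limit theorem and the identity $1+s^2(1-2r^2)=v^2$ give all the assertions. □

By this lemma and (4.2),

$$Y(t)\le Cn^{-1/2}W(t)/t. \tag{4.4}$$

Let $N=N_n\equiv\lceil\exp(n^{1/4})\rceil$. Call $\mathbf t=(t_1,\ldots,t_k)$ *$L$-free* if $|\mathbf m\cdot\mathbf t|\ge L$ for all nonzero integer vectors $\mathbf m$ with $\max|m_l|\le N$. Call it *free* if it is $(\Lambda/2)$-free. A single point of $\mathscr T$ is $\Lambda$-free.

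Consider a function of the $n$ vectors $(X_j,t_1X_j,\ldots,t_kX_j)$, with the last $k$ coordinates read modulo $2\pi$. To *idealize* it is to replace each $t_lX_j$ by $\theta_{lj}$. Call a positive function *tame* if, as a function of any one vector with the others fixed, its supremum and Lipschitz constant are at most $C$ times its infimum. For example, $\prod_lW(t_l)$ is tame.

**LEMMA 4.2.** *For fixed $k$, the following hold uniformly over free $\mathbf t$.*

(i) *For a function of one vector, bounded by 1 and with Lipschitz constant at most 1, idealization changes the expectation by $O(N^{-1/3})$.*

(ii) *For a tame function, it changes the expectation by a factor $1+O(nN^{-1/3})$. In particular,*

$$E\prod_lW(t_l)\le Cn^{k/2}. \tag{4.5}$$

(iii) *Suppose a locally Lipschitz function and its gradient are bounded by $n^B\prod_lW(t_l)$, with $B$ fixed. Then idealization changes its expectation by less than any negative power of $n$.*

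**PROOF.** For (i), put $L=N^{1/2}$. Cut the function off in its first variable between $|x|=L$ and $|x|=2L$, and extend it with period $2\pi L$. By Chebyshev's inequality this changes either expectation by $O(L^{-2})$. Replace the result by its Fejér mean of order $N$, with uniform error $O(LN^{-1}\log N)$.

The Fejér mean has at most $(2N+1)^{k+1}$ terms, with bounded coefficients. Terms not involving the angles are unaffected by idealization. Every other term has idealized mean zero, and true mean a bounded multiple of $\alpha(m_0/L+\mathbf m\cdot\mathbf t)=O(\Lambda^{-\gamma})$. This proves (i).

For (ii), replace the vectors one at a time. By (i), each step multiplies the expectation by $1+O(N^{-1/3})$. The idealized form of (4.3) then gives (4.5). For (iii), add $2n^B\prod_lW(t_l)$ to the function. The sum is tame, so (ii) applies to it and to the added term. □

**LEMMA 4.3.** *With probability 1, $\|G_n'''\|_p=O(1)$ for $p=2,\infty$, and*

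$$\int_\Lambda^{e^{n/3}}Y\to0,\qquad \|R_n\|_\infty\le C\mu_n\int_{\mathscr T}Y+o(\mu_n), \tag{4.6}$$

$$D_{n,\infty}\le\|R_n\|_\infty\le CD_{n,\infty}+o(\mu_n). \tag{4.7}$$

**PROOF.** Almost surely the event $\mathscr E_n=\{\sum X_j^2\le2n\}$ holds eventually, and on it $|\hat\alpha'|\le2$ and $|\hat\alpha''|\le2$. Hoeffding's inequality on a grid of spacing $1/n$ therefore gives

$$\sup_{0\le t\le2\Lambda}|\hat\alpha(t)-\alpha(t)|\to0\quad\text{almost surely}. \tag{4.8}$$

By Lemma 4.1 of Hall (1988), almost surely $|\hat\alpha(t)|\le e^{-t^2/4}$ on a fixed neighbourhood of zero for all large $n$. On the rest of $[0,\Lambda]$, (4.8) gives $|\hat\alpha|\le1-c$. Hence $b^3\int_0^\Lambda t^2|\hat\alpha|^n$ and $b^5\int_0^\Lambda t^4|\hat\alpha|^{2n}$ are bounded. This proves the assertion about $G_n'''$, and with it the first inequality in (4.7).

If $|\hat\alpha(t)|\ge0.59$, then $W(t)\ge e^{0.38n}$. Using the same grid, (4.5) and Markov's inequality, we obtain

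$$P\Big\{\mathscr E_n,\ \sup_{\Lambda\le t\le e^{n/3}}|\hat\alpha(t)|>0.6\Big\}\le e^{-cn}. \tag{4.9}$$

As $0.6<r$, (4.2) and (4.5) give $E\int_{\mathscr T}Y\,I(|\hat\alpha|\le0.6)\le e^{-cn}$. The first part of (4.6) follows.

Let $V$ be an even Schwartz function whose Fourier transform takes values in $[0,1]$, equals 1 on $[-\frac12,\frac12]$, and vanishes outside $[-1,1]$. Let $K_T$ denote convolution with $bT\,V(bT\,\cdot)$. By Esseen's concentration inequality [Petrov (1975), Chapter III], an interval of length $(bT)^{-1}$ has $F_n^*$-measure at most $CT^{-1}\int_0^T|\hat\alpha|^n$. A bound of the same form therefore holds for $\|F_n^*-K_TF_n^*\|_\infty$. Also, for $T\ge2\Lambda$,

$$\|K_TF_n^*-G_n\|_\infty\le\mu_n\int_\Lambda^TY .$$

Taking $T=e^{2n}$ proves the second part of (4.6).

Now take $T=e^{n/3}$. The first two moments of $V$ vanish, so if $\|G'''\|_p\le M_n$, Taylor's formula gives $\|G-K_TG\|_p\le CM_ne^{-n}=o(\mu_n)$. Consequently

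$$\|F_n^*-K_TF_n^*\|_p\le C_pD_{n,p}+o(\mu_n), \tag{4.10}$$

with $C_2=1$ and $C_\infty=1+\|V\|_1$. Together with the preceding display and the first part of (4.6), this proves (4.7). □

**LEMMA 4.4.** *Put $Y^*=\sup_{t\ge\Lambda}Y(t)$. Almost surely for all large $n$, if $Y^*\ge1$, then $Y\ge Y^*/2$ on a subinterval of $\mathscr T$ of length $cn^{-1/2}$, and*

$$\|R_n\|_\infty\ge c\,\mu_nn^{-1/2}Y^*.$$

**PROOF.** We have $Y<1$ on $[\Lambda,2\Lambda]$ by (4.8), and on $[e^n,\infty)$ because $Y(t)\le(t\mu_n)^{-1}$. The supremum is thus attained at some $t_0\in(2\Lambda,e^n)$, and $|\hat\alpha(t_0)|\ge\rho$.

At this point $(\log q)'(t_0)=i\lambda$ with $\lambda$ real. On $\mathscr E_n$ we have $|(\log q)''|\le Cn$ within a fixed distance of $t_0$. For a small constant $d>0$, it follows that

$$|q(t_0+h)e^{-i\lambda h}/q(t_0)-1|\le\tfrac12\qquad(|h|\le dn^{-1/2}).$$

This gives the first assertion.

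Let $w(h)=(1-n^{1/2}|h|/d)_+$. Its Fourier transform $\hat w$ is nonnegative, with integral $2\pi$. By (4.1) and Parseval's identity,

$$\frac{dY^*}{2n^{1/2}}\le\Big|\int q(t_0+h)e^{-i\lambda h}w(h)\,dh\Big|=\frac b{\mu_n}\Big|\int R_n(x)e^{it_0bx}\hat w(bx-\lambda)\,dx\Big|\le\frac{2\pi\|R_n\|_\infty}{\mu_n}.\quad\square$$

For positive nondecreasing $a_n$ and $p=1,2$, define

$$Z_{n,p}\equiv n^{1/2}\int_{\mathscr T_n}\min\Big\{1,\frac{W_n(t)}{na_nt}\Big\}^pdt .$$

**LEMMA 4.5.** *With constants not depending on $\{a_n\}$, we have $EZ_{n,1}\le Cn/a_n$ and $EZ_{n,2}\le C/a_n$. For $m\ge n$,*

$$E(Z_{n,p}Z_{m,p})\le(1+Cn^{-2})\,EZ_{n,p}\,EZ_{m,p}+Ce^{-c(m-n)}/a_n .$$

**PROOF.** The first bound follows from (4.5). The integrands are tame, and the idealized law of $W_n(t)$ does not depend on $t$. So the second bound follows from Lemma 4.2(ii) and $\int_0^\infty\min(1,x/t)^2dt=2x$.

We next show that for $t\in\mathscr T_n$, $t'\in\mathscr T_m$ and $h=t-t'$,

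$$E\big[\{W_n(t)W_m(t')\}^{1/2}\big]\le Cm^{1/2}\exp\{-c(m-n)-cn\min(h^2,1)\}. \tag{4.11}$$

Use the identity $2(xy)^{1/2}=x+y-(x^{1/2}-y^{1/2})^2$ to obtain

$$\begin{aligned}E\big[\{f_u(tX)f_{u'}(t'X)\}^{1/2}\big]&\le1+O(\Lambda_n^{-\gamma})-cE\{\cos(tX-u)-\cos(t'X-u')\}^2\\&=1+O(\Lambda_n^{-\gamma})-c\big[1-\operatorname{Re}\{e^{-i(u-u')}\alpha(h)\}\big].\end{aligned}$$

The last bracket is at least $\frac14\{1-|\alpha(h)|\}+\frac14\{1-\cos(u-u'-\arg\alpha(h))\}$. Moreover $1-|\alpha(h)|\ge c\min(h^2,1)$ and $E\{f_{u'}(t'X)^{1/2}\}\le1-c$. Apply (4.3) to both factors in (4.11). Integration over $u-u'$ supplies a factor $Cn^{-1/2}$, and (4.11) follows.

Write $E(Z_{n,p}Z_{m,p})$ as an integral over $(t,t')$, and divide the range into three parts. Freeness refers here to $\Lambda_n$ and $N_n$.

*Free pairs.* Idealize the first $n$ observations using both frequencies, and the other $m-n$ using $t'$ alone. As in Lemma 4.2(ii), the relative error is $O(nN_n^{-1/3}+mN_m^{-1/3})=O(n^{-2})$. The idealized factors are independent, and each has mean $1+O(n^{-2})$ times its true mean. This part contributes at most $(1+Cn^{-2})EZ_{n,p}EZ_{m,p}$.

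*Other pairs with $|h|>1$.* The product of the integrands is at most

$$(na_n)^{-1}\{W_n(t)W_m(t')/(tt')\}^{1/2}.$$

When either frequency is fixed, the other lies in a set of measure at most $CN_n^2\Lambda_n$. Since $(tt')^{-1/2}\le1/t+1/t'$, (4.11) bounds this part by $Ce^{-cm}/a_n$.

*Pairs with $|h|\le1$.* Fix $h$ and idealize with the single frequency $t'$, so that $tX_j$ becomes $\theta_j+hX_j$. The idealized joint law of $W_n(t)$ and $W_m(t')$ does not depend on $t'$. By Lemma 4.2(ii) it also satisfies (4.11). For $0<y\le x$,

$$\int_0^\infty\min(1,x/t')\min(1,y/t')\,dt'=y\{2+\log(x/y)\}\le2(xy)^{1/2}.$$

Using $t\ge t'/2$ and $ma_m\ge na_n$, we see that this part is at most

$$\frac{C(nm)^{1/2}}{na_n}\,m^{1/2}e^{-c(m-n)}\int_{-1}^1e^{-cnh^2}dh\le\frac{Cm}{na_n}e^{-c(m-n)}.$$

The factor $m/n$ is absorbed by reducing $c$. □

**PROOF OF THEOREM 3.1.** We may assume $a_n\ge1$. By (4.7) and Lemma 4.1, it suffices to consider $\|R_n\|_\infty/(a_n\mu_n)$.

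Suppose $\sum1/a_n<\infty$. Monotonicity gives $n/a_n\to0$. By Lemma 4.5, $EZ_{n,1}\to0$ and $\operatorname{var}Z_{n,1}\le C/a_n$, so $Z_{n,1}\to0$ almost surely.

If $Y^*>n^{1/2}a_n$, then Lemma 4.4 and (4.4) force $Z_{n,1}\ge c$. Hence eventually $Y^*\le n^{1/2}a_n$, and (4.4) yields

$$\int_{\mathscr T}Y\le Ca_nZ_{n,1}=o(a_n).$$

Now apply (4.6).

Suppose instead that $\sum1/a_n=\infty$. The series still diverges over the set $\mathscr N=\{n:a_n\le n^2\}$. Let $g$ be a nonzero Lipschitz function supported on $[1,2]$, with $0\le g\le1$, and put

$$Z_n=n^{1/2}\int_{\mathscr T}g\{Y(t)/(n^{1/2}a_n)\}\,dt.$$

By (4.4), $Z_n\le CZ_{n,2}$. Lemma 4.2(iii) applies to $t$ times the integrand. Therefore, with error $o(n^{-2})$ in $EZ_n$, we may replace $Y(t)$ by $y_1/t$.

The integral so obtained, including the factor $n^{1/2}$, equals $a_n^{-1}y_1\int g(x)x^{-2}dx$ whenever its support lies in $\mathscr T$. For $n\in\mathscr N$ this event has $P^\dagger$-probability tending to 1, since $y_1^{1/n}\to r/\rho=e^{0.435\ldots}$ under $P^\dagger$. Thus $EZ_n\ge c/a_n$ on $\mathscr N$.

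We finish with the second-moment argument of Kochen and Stone (1964). Take any finite set of large indices in $\mathscr N$ over which $S\equiv\sum1/a_n\ge1$. The sum of the corresponding $Z_n$ has mean at least $cS$, and second moment at most $C(S^2+S)$ by Lemma 4.5. It is therefore positive with probability at least $c$.

It follows that $P(Z_n>0\text{ infinitely often})>0$. By the Hewitt–Savage law this probability is 1. Lemma 4.4 now gives $\limsup\|R_n\|_\infty/(a_n\mu_n)\ge c$, where $c$ does not depend on $\{a_n\}$. Apply this to arbitrarily large multiples of $a_n$. □

For the limit laws we must describe all the frequencies which matter. Call $t\in\mathscr T$ *high* if $Y(t)\ge1$. Put $K=\log n$ and

$$d_n=\Big|n^{-1}\sum_jX_j^2-1\Big|+n^{-1}\sum_j(X_j^2-K^2)_+ .$$

Choose $\varepsilon_n\to0$ with $\varepsilon_n\ge1/n$ and $P(d_n\le\varepsilon_n)\to1$. Let $\omega=\min\{1,(2-d_n/\varepsilon_n)_+\}$. This function of the data has Lipschitz constant bounded by a power of $n$, and $P(\omega=1)\to1$. If $\omega>0$, then $\mathscr E_n$ holds.

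**LEMMA 4.6.** *Fix $k$ and $\delta>0$. There is an event $\Omega_k\subset\{\omega>0\}$, with $P(\{\omega>0\}\setminus\Omega_k)\le\exp(-n^{2/3})$, on which the following hold.*

(i) *Every high $t$ lies in $[e^{n/3},e^n]$, and for some angle $u=u(t)$,*

$$\hat\alpha^{(l)}(t+h)=re^{iu}\alpha^{(l)}(h)+o(1),\qquad |h|\le1,\quad l=0,1,2 .$$

*The error has a nonrandom bound which is uniform in $t$ and $h$.*

(ii) *Any $k$ or fewer high points at mutual distances at least $\delta$ form a free tuple.*

**PROOF.** Use a grid of spacing $1/n$ in $\mathscr T$. The sum of $1/t$ over the grid is $O(n^2)$. On $\mathscr E_n$, (4.4) shows that the grid point $t$ nearest to a high point satisfies $W(t)\ge t$.

For a free tuple $(t_1,\ldots,t_j)$, let $Q_{\mathbf u}$ be the law under which the observations are independent, with density proportional to $\prod_lf_{u_l}(t_lx)$ relative to the law of $X$. By (4.3) and Lemma 4.2(i), every event $B$ satisfies

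$$P\{B,\ W(t_l)\ge t_l\text{ for all }l\le j\}\le\frac{Cn^{j/2}}{t_1\cdots t_j}\sup_{\mathbf u}Q_{\mathbf u}(B). \tag{4.12}$$

For (i) take $j=1$, and let $\tilde X$ be $X$ clipped to $[-K,K]$. By Lemma 4.2(i), the $Q_u$-mean of $(i\tilde X)^le^{i(t+h)X}$ is $re^{iu}\alpha^{(l)}(h)+o(1)$, uniformly for $|h|\le2$. By Hoeffding's inequality, the corresponding sample mean deviates from its expectation by more than $1/K$ with probability at most $4\exp(-cn/K^6)$.

Take a union over $h$ in a grid of spacing $1/n$, and sum (4.12) over $t$. On $\{\omega>0\}$, interpolation in $h$ and removal of the clipping cost $o(1)$. This proves the expansion. It gives $|\hat\alpha(t)|=r+o(1)$ at high points, so their location follows from (4.9) and $Y(t)\le(t\mu_n)^{-1}$.

For (ii) it suffices that the nearest grid points be $\Lambda$-free. If they are not, they include a $\Lambda$-free tuple $\mathbf t=(t_1,\ldots,t_j)$ and a further point $t_0$ whose addition destroys that property. Given $\mathbf t$, there are only $\exp\{O(n^{1/2})\}$ such grid points $t_0$. The $Q_{\mathbf u}$-mean of $e^{it_0X}$ is

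$$\{1+o(1)\}\sum_{\mathbf m}r_{m_1}\cdots r_{m_j}e^{-i\mathbf m\cdot\mathbf u}\alpha(t_0+\mathbf m\cdot\mathbf t).$$

The terms with $\max|m_l|>N/2$ total $o(1)$. Among the others, at most one has $|t_0+\mathbf m\cdot\mathbf t|<\Lambda/2$, and the rest total $o(1)$.

Since $t_0\ge\Lambda$ and $|t_0-t_l|\ge\delta/2$, the modulus of the mean is therefore at most

$$\max\Big\{r^2,\ r_2,\ r\sup_{|h|\ge\delta/2}|\alpha(h)|\Big\}+o(1).$$

This is bounded strictly below $r$, whereas (i) requires $|\hat\alpha(t_0)|=r+o(1)$. Such a deviation has $Q_{\mathbf u}$-probability at most $e^{-cn}$. Summing (4.12) over $t_0$ and $\mathbf t$ completes the proof. □

Fix $\delta<\frac12$ so that $|\alpha|\ge\frac12$ and $(\log|\alpha|)''\le-\frac34$ on $[-2\delta,2\delta]$. We may take the events $\Omega_k$ to be decreasing in $k$. On $\Omega_1$ we have $(\log|\hat\alpha|)''\le-\frac12$ within $2\delta$ of each high point. That interval contains exactly one local maximum of $|\hat\alpha|$, at distance $o(1)$ from the high point.

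Call these maxima *peaks*, and denote them from now on by $t_k$. Distinct peaks are more than $3\delta/2$ apart. The intervals $B_k=[t_k-\delta/2,t_k+\delta/2]$ are thus disjoint, and they cover the high points. Define real functions $A,\xi,\eta$ by

$$A(t)=(2\pi/n)^{1/2}Y(t),\qquad \xi(t)+i\eta(t)=n^{-1/2}\sum_jX_j\{e^{itX_j}/\hat\alpha(t)-1\},$$

and put $A_k=A(t_k)$, $\xi_k=\xi(t_k)$.

Note that $\eta=-n^{1/2}(\log|\hat\alpha|)'$, and that $(\log\hat\alpha)''=-1+o(1)$ within $o(1)$ of a peak. Hence, uniformly over peaks and bounded $u$,

$$\frac{q(t_k+n^{-1/2}u)}{q(t_k)}=e^{iu\xi_k-u^2/2+o(1)},\qquad(\xi+i\eta)(t_k+n^{-1/2}u)=\xi_k+iu+o(1). \tag{4.13}$$

Throughout $B_k$, concavity shows that the ratio in (4.13) has modulus at most $2e^{-u^2/4}$, and that $|\eta|\ge|u|/2$.

**LEMMA 4.7.** *For each $\varepsilon>0$, the finite point process $\{(A_k,\xi_k):A_k>\varepsilon\}$ converges in distribution to the Poisson process on $(\varepsilon,\infty)\times\mathbb R$ with intensity (2.1).*

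**PROOF.** Let $g_1,\ldots,g_j$ be bounded nonnegative Lipschitz functions of $(a,\xi)$, vanishing unless $a$ lies in a compact subset of $(0,\infty)$. Let $\chi$ be a Lipschitz probability density supported on $[-1,1]$, and put

$$H_l(t)=n^{1/2}g_l\{A(t)e^{\eta(t)^2/2},\xi(t)\}\,\chi\{\eta(t)\}.$$

Let $J$ be the integral of $\prod_lH_l(\tau_l)$ over free tuples $(\tau_1,\ldots,\tau_j)\in\mathscr T^j$.

On $\Omega_j$, the function $H_l$ is supported on high points within $2n^{-1/2}$ of peaks. By (4.13),

$$\int_{B_k}H_l=g_l(A_k,\xi_k)+o(1),$$

and the error vanishes unless $A_k$ lies in a fixed compact subset of $(0,\infty)$. By Lemma 4.6(ii), a tuple in the support is free exactly when its coordinates belong to distinct peaks. Thus on $\Omega_j$,

$$J=\sum_{k_1,\ldots,k_j\text{ distinct}}\ \prod_l\int_{B_{k_l}}H_l .$$

We now calculate $E(\omega J)$. On the support of $\omega H_l(t)$ we have $c\le A(t)\le C$, $|\hat\alpha(t)|\ge\rho$, $t\le W(t)$ and $\max_iX_i^2\le2n$. So Lemma 4.2(iii) applies to $\omega\prod_l\tau_lH_l(\tau_l)$, and idealization changes $E(\omega J)$ by $o(1)$.

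After idealization, $H_l(t)\le Cy_l/t$, and $H_l$ is supported on $[cn^{-1/2}y_l,Cn^{-1/2}y_l]$. With $P^\dagger$-probability tending to 1, this interval lies in $[e^{n/3},e^n]$. The tuples in $[e^{n/3},e^n]^j$ which are not free have measure $o(1)$ under $\prod d\tau_l/\tau_l$. We may therefore extend the integration to $(0,\infty)^j$ at a cost of $o(1)$.

Write $\zeta_l=\xi^{(l)}+i\eta^{(l)}$. A change of variable in the idealized integral gives

$$\int_0^\infty H_l(t)\,dt=y_l\,\frac{\chi(\eta^{(l)})}{\phi(\eta^{(l)})}\int_0^\infty g_l(a,\xi^{(l)})\frac{da}{a^2}.$$

The data have the same law under $P^\dagger$ as under $P$, so $\omega\to1$ in $P^\dagger$-probability. Lemma 4.1 now yields $E(\omega J)\to\prod_l\int g_l\,d\nu$.

To discard the complement of $\Omega_j$, note that $J\le(Cn^{1/2}\ell)^j$, where $\ell$ is the measure of $\{t\in\mathscr T:W(t)\ge t\}$. Write $E\ell^{2j}$ as an integral over tuples, and select a maximal free subtuple from each. Apply (4.5) and Markov's inequality to this subtuple. Given it, every other coordinate is confined to a set of measure $\exp\{O(n^{1/2})\}$. Hence $EJ^2\le\exp\{O(n^{1/2})\}$, and the Cauchy–Schwarz inequality gives $E\{\omega J\,I(\Omega_j^c)\}\to0$.

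The measure $\omega I(\Omega_j)\,dP$ differs from $P$ by $o(1)$ in total variation. The preceding argument is also valid with any fixed $j'\ge j$ in place of $j$ in this measure. Taking the $g_l$ to be at least 2 on a strip $[\varepsilon,a]\times\mathbb R$ shows that the number of points in that strip has bounded moments of each fixed order under these measures. The errors $o(1)$ in the integrals over $B_k$ may therefore be dropped.

So the factorial moment measures converge to $\nu^{\otimes j}$, and the method of moments gives Poisson convergence on each strip. Finally, Lemma 4.4, and Lemma 4.5 with $a_n\equiv a$, give

$$P(\max A_k>a)\le P(Z_{n,2}\ge c)+o(1)\le C/a+o(1).$$

Let $a\to\infty$. □

**PROOF OF THEOREM 2.1.** Fix $\varepsilon>0$. On $\Omega_1$ we have $Y\le\varepsilon n^{1/2}$ on $\mathscr T$ outside the intervals $B_k$ with $A_k>\varepsilon$. By (4.4), and Lemma 4.5 with $a_n\equiv\varepsilon$,

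$$n^{-1/2}E\int_{\mathscr T}\min(Y,\varepsilon n^{1/2})^2\le C\varepsilon^2EZ_{n,2}\le C\varepsilon .$$

Also $\int_{e^{2n}}^\infty Y^2\le e^{-2n}\mu_n^{-2}\to0$. On the remaining intervals, which are $O_p(1)$ in number, use (4.13) and the Gaussian bound following it. From (4.1) and $\hat\sigma\to1$ we obtain

$$\frac{R_n(x)}{\mu_n}=\frac1\pi\sum_{A_k>\varepsilon}A_ke^{-(x-\xi_k)^2/2}\sin(t_kbx-\psi_k)+e_{n,\varepsilon}(x). \tag{4.14}$$

Here $\psi_k=\arg q(t_k)$, and $\|e_{n,\varepsilon}\|_2\to0$ in probability as first $n\to\infty$ and then $\varepsilon\to0$.

Let $\Pi=\{(\mathsf A_k,\Xi_k)\}$ be a Poisson process with intensity $\nu$. Since $(\pi b)^{-1}\int_{B_k}Y^2\sim A_k^2/(2\pi^{3/2})$, the same estimates and Lemma 4.7 give

$$\|R_n\|_2^2/\mu_n^2\to(2\pi^{3/2})^{-1}\sum_k\mathsf A_k^2$$

in distribution. The Laplace transform of $\sum\mathsf A_k^2$ is

$$\exp\Big\{-\int_0^\infty(1-e^{-\lambda a^2})a^{-2}da\Big\}=\exp\{-(\pi\lambda)^{1/2}\},$$

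which is that of $\pi/(2Z^2)$. Part (ii) follows from Lemma 4.1.

For (i), note that $e_{n,\varepsilon}(U)\to0$ in probability in the same iterated limit, because $U$ has a density. With probability tending to 1 the frequencies in (4.14) form a free tuple, by Lemmas 4.6 and 4.7. The Riemann–Lebesgue lemma then shows that, given the data, the angles $t_kbU-\psi_k$ are asymptotically uniform and independent, of one another and of $U$.

Let $n\to\infty$ and then $\varepsilon\to0$. The conditional law of $(U,R_n(U)/\mu_n)$ given the data converges in distribution, as a random probability measure, to the conditional law given $\Pi$ of

$$\Big(U,\ \pi^{-1}\sum_k\mathsf A_ke^{-(U-\Xi_k)^2/2}\sin\theta_k\Big). \tag{4.15}$$

The series converges because $\sum\mathsf A_k^2<\infty$. It is a stable series of the kind studied by LePage, Woodroofe and Zinn (1981).

Use $\int_0^\infty(1-\cos a)a^{-2}da=\pi/2$ and $E|\sin\theta_1|=2/\pi$. Given only $U=x$, the second coordinate in (4.15) is then seen to be Cauchy with scale

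$$\pi^{-1}Ee^{-(x-\Xi)^2/2}=(\pi v)^{-1}e^{-x^2/(2v^2)},\qquad \Xi\sim N(0,v^2-1).$$

Multiplication by $\lim\mu_n/\kappa_n=(2\pi)^{1/2}/v$ gives the scale $2v^{-2}\phi(x/v)$. □

**PROOF OF THEOREM 3.2.** By Lemma 4.3, eventually $D_{n,2}\le\|R_n\|_2$. Take $T=e^{n/3}$. On $\Omega_1$ we have $Y\le1$ on $[\Lambda,T]$, so (4.6) and Plancherel's theorem give $\|K_TF_n^*-G_n\|_2=o_p(\mu_n)$. By (4.10), $\|R_n\|_2\le D_{n,2}+o_p(\mu_n)$. The first assertion now follows from Theorem 2.1(ii).

By (4.4) and (4.5), $E\int_{\mathscr T}Y\le Cn$. Hence (4.6) and (4.7) give $D_{n,\infty}=O_p(n\kappa_n)$.

Finally, almost surely $\sum_k\mathsf A_ke^{-(x-\Xi_k)^2/2}=\infty$ for every $x$. Given $\Pi$ and $U$, any finite number of the sines in (4.15) exceed $\frac12$ with positive probability, and the rest of the series is independent and symmetric. So for each $L$, the limiting random measure almost surely gives positive mass to $\mathbb R\times(L,\infty)$.

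This property defines an open set of probability measures. By the portmanteau theorem, $P(\|R_n\|_\infty>L\mu_n)\to1$. In view of (4.7), $D_{n,\infty}/\kappa_n\to\infty$ in probability. □
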